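# Self-adaptive step-sizes can create or destroy norm convergence of string-averaged schemes for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string-averaged scheme for the multiple-sets split feasibility problem can be run with a constant step-size or with either of two self-adaptive ones. For a consistent problem in Hilbert spaces, all three versions converge weakly. We ask whether they converge in norm, from every starting point, on the same problems. In infinite dimension they do not: all eight patterns of success and failure occur. Under either self-adaptive rule, reversing the order of two projections can also change the outcome. We then join the constant rule to one of the self-adaptive rules by a parameter $s\in[0,1]$, using simultaneous projections in the image space. For closed subspaces $C_i$ of a separable domain there is a dichotomy. If $\sum C_i^\perp$ is closed, norm convergence holds for all $s$ or for none. Otherwise, as the remaining data vary, the sets of $s$ for which it holds are exactly the $G_\delta$ subsets of $[0,1]$.

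**Keywords:** multiple-sets split feasibility problem, string averaging, self-adaptive step-size, metric projection, norm convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be closed convex sets. We write $E$ for the identity and $P_K$ for the metric projection onto $K$. The multiple-sets split feasibility problem [10] asks for

$$p\in C:=\bigcap_i C_i\quad\text{with}\quad Ap\in Q:=\bigcap_j Q_j. \tag{1.1}$$

Its solution set $\Gamma$ is assumed to be nonempty.

For $N=M=1$, the standard method is Byrne's CQ iteration [8],

$$x^{k+1}=P_C\big(x^k-\gamma A^*(E-P_Q)Ax^k\big). \tag{1.2}$$

The article [1] replaces $P_C$ and $P_Q$ by averages of strings of projections in the sense of [9]. It replaces $\gamma$ by a self-adaptive step-size, given in two forms. The first is of the type studied by López et al. [13], and the second has a safeguard in its denominator. In Euclidean spaces both converge, and [1] offers the second as a programming convenience.

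In infinite dimension, convergence may be only weak. Hundal [12] showed this for alternating projections, and hence for (1.2); see [14]. His construction has been adapted to averaged projections and the proximal point method [4], and to the Douglas–Rachford method [7]. Bauschke and Tung [5] recently gave a simpler family of examples, which also covers Cesàro means and gradient methods. These works show that many methods fail on closely related data. To our knowledge, the published literature does not address the following question.

> If the scheme of [1] converges in norm from every starting point under one step-size rule, must it do so under the others?

Theorem 3.1 shows that no implication holds among the three rules. Its examples use two cones in $H_1$, an operator of rank one, and a disc and a tangent line in the plane. Theorem 3.2 determines, for subspaces $C_i$ of a separable space and simultaneous projections in $H_2$, exactly how norm convergence can vary between the constant and the safeguarded rule.

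## 2. Preliminaries

After a translation we assume that $0\in\Gamma$. Put

$$r_C(x)=\max_i\operatorname{dist}(x,C_i),\qquad r_Q(x)=\max_j\operatorname{dist}(Ax,Q_j).$$

The closed unit ball is denoted by $B$. We write $f\asymp g$ if each of $f,g$ is at most a constant multiple of the other. The constants may depend on the data, on the parameters of the method and on a bound for the points involved, but not on the iteration index.

The family $\{C_i\}$ is *boundedly linearly regular* if $\operatorname{dist}(x,C)\asymp r_C(x)$. For closed subspaces this holds if and only if $C_1^\perp+\dots+C_N^\perp$ is closed [3].

A *string average* for closed convex sets $K_1,\dots,K_m$ is a finite sum $P=\sum_h\eta_hT_h$, where $\eta_h>0$ and $\sum_h\eta_h=1$. Each $T_h$ is a product of at most $L$ of the projections $P_{K_i}$, and every $K_i$ occurs in some string. Let $d_{h,l}(y)$ be the length of the $l$-th step of string $h$ started at $y$, and put

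$$\Delta(y)^2=\sum_h\eta_h\sum_l d_{h,l}(y)^2,\qquad D(y)=\max_i\operatorname{dist}(y,K_i).$$

The first lemma is the usual Fejér estimate, with an error term for infeasible $z$.

**Lemma 2.1.** *For all $y,z$,*

$$\sum_h\eta_h\|T_hy-z\|^2\le\|y-z\|^2-\Delta(y)\big(\Delta(y)-2\sqrt L\,D(z)\big). \tag{2.1}$$

*Moreover, $\sum_h\eta_h\|y-T_hy\|^2\le L\Delta(y)^2$ and $\Delta\asymp D$.*

*Proof.* Let $y'=P_{K_i}y$ and $d=\|y-y'\|$. Then $\langle y-y',z-y'\rangle\le\langle y-y',z-P_{K_i}z\rangle\le dD(z)$, so

$$\|y'-z\|^2\le\|y-z\|^2-d^2+2dD(z).$$

Summing along each string, averaging and using the Cauchy–Schwarz inequality gives (2.1). Taking $z=y$ gives $\Delta\le2\sqrt L\,D$. The remaining bounds hold because $\sum_ld_{h,l}(y)$ dominates both $\|y-T_hy\|$ and the distance from $y$ to each set in string $h$. ∎

**Definition 2.1.** A *scale* is a sequence of convex sets $B\supset S_1\supset S_2\supset\cdots$ containing $0$. Put $\sigma_j(u)=\sup_{z\in S_j}\langle z,u\rangle\ge0$. A *chain* is a sequence $z_j\in S_j$ for which the tails

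$$\tau_J=\sum_{j\ge J}\sigma_j(z_j-z_{j+1})$$

are finite. The scale is *tame* if all its chains converge in norm.

Part (iii) of the next lemma adapts Bruck's argument for even functions [6].

**Lemma 2.2.** *Let $\{z_j\}$ be a chain of a scale $\{S_j\}$, and let $K>0$.*

*(i) The limit of $\|z_j\|$ exists, and $z_j-z_{j+1}\to0$.*

*(ii) If $J\le j$ and $w\in KS_j$, then $\langle w,z_J-z_j\rangle\le K\tau_J$.*

*(iii) If $\liminf_j\operatorname{dist}(-z_j,KS_j)=0$, then $\{z_j\}$ converges in norm.*

*(iv) Suppose that a scale $\{S_j'\}$ satisfies $S_j\subset K(S_j'+2^{-j}B)$ and $S_j'\subset K(S_j+2^{-j}B)$ for all $j$. Then it is tame if and only if $\{S_j\}$ is tame.*

*Proof.* (i) Since $z_j\in S_j$,

$$2\sigma_j(z_j-z_{j+1})\ge\|z_j\|^2-\|z_{j+1}\|^2+\|z_j-z_{j+1}\|^2.$$

So the bounded sequence $\|z_j\|^2-2\tau_j$ increases by at least $\|z_j-z_{j+1}\|^2$ at each step.

(ii) Sum $\langle w,z_i-z_{i+1}\rangle\le K\sigma_i(z_i-z_{i+1})$ over $J\le i<j$.

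(iii) Let the distances tend to zero along $j_n$. We have

$$\|z_j-z_J\|^2=2\langle -z_j,z_J-z_j\rangle+\|z_J\|^2-\|z_j\|^2.$$

By (i) and (ii), $\epsilon_J:=\limsup_n\|z_{j_n}-z_J\|$ tends to $0$ as $J\to\infty$. Since $\|z_J-z_{J'}\|\le\epsilon_J+\epsilon_{J'}$, the chain is Cauchy.

(iv) Choose $z_j'\in S_j'$ with $\|z_j-Kz_j'\|\le K2^{-j}$. Then

$$K\sigma_j'(z_j'-z_{j+1}')\le\sigma_j'(z_j-z_{j+1})+2K2^{-j}\le K\sigma_j(z_j-z_{j+1})+4K2^{-j}.$$

Thus $\{z_j'\}$ is a chain, and its convergence implies that of $\{z_j\}$. The converse is symmetric. ∎

**Definition 2.2.** Let $r\ge0$ be convex and continuous, with $r(0)=0$. An iterative method is *governed by* $r$ if, for every $R\ge1$, there are $\delta>0$ and $\kappa\ge R$ such that

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\delta\big(r(x^k)^2-\kappa^2r(z)^2\big) \tag{2.2}$$

for all $k$ and all $x^1,z\in RB$.

The following tool is a comparison with approximate orbits, in the spirit of Güler [11] and Alvarez and Peypouquet [2].

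**Lemma 2.3.** *Let a method be governed by $r$, let $0<\lambda<1$, and put $S_j=\{z\in B:r(z)\le\lambda^j\}$. Every sequence of iterates converges weakly to a zero of $r$. If $\{S_j\}$ is tame, it converges in norm. Otherwise norm convergence fails for all starting points in some open ball.*

*Proof.* By (2.2), the distance from $x^k$ to each zero of $r$ is nonincreasing, and $r(x^k)\to0$. Since $r$ is weakly lower semicontinuous, Opial's lemma gives weak convergence. We use two further facts.

- Step $k$ does not increase the distance to $z\in RB$ if $\kappa r(z)\le r(x^k)$.
- If $K\ge1$, $\|z\|\le K$ and $r(z)\le K\lambda^j$, then $z\in KS_j$, by convexity.

Suppose that the scale is tame. Let $y_j$ be the first iterate with $r(y_j)\le\lambda^j$, so that $y_j\in RS_j$. For $z\in S_j$, the point $w=\lambda z/\kappa$ satisfies $\kappa r(w)\le\lambda^{j+1}$. Hence $\|y_{j+1}-w\|\le\|y_j-w\|$. Expanding and taking the supremum over $z$ gives

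$$\frac{2\lambda}{\kappa}\,\sigma_j(y_j-y_{j+1})\le\|y_j\|^2-\|y_{j+1}\|^2.$$

So $\{y_j/R\}$ is a chain, and $y_j$ converges to a zero $p$ of $r$. Since $\|x^k-p\|$ is nonincreasing, $x^k\to p$.

Now let $\{z_j\}$ be a divergent chain, and put $\omega=\lim_J\sup_{i,j\ge J}\|z_i-z_j\|\in(0,2]$. Take $R=2$. By Lemma 2.2(i), we can fix $J$ with

$$2\kappa\tau_J+\lim_j\|z_j\|^2-\|z_J\|^2<\omega^2/16.$$

Let $\|x^1-z_J\|<\omega/4$, and let $y_j$ now be the first iterate with $r(y_j)\le\kappa\lambda^j$. Then $y_j\in\kappa S_j$, and no step made before reaching $y_j$ increases the distance to $z_j$. Therefore $\|y_J-z_J\|<\omega/4$, and

$$\begin{aligned}\|y_{j+1}-z_{j+1}\|^2&\le\|y_j-z_{j+1}\|^2\\&\le\|y_j-z_j\|^2+2\kappa\sigma_j(z_j-z_{j+1})+\|z_{j+1}\|^2-\|z_j\|^2.\end{aligned}$$

Summation yields $\limsup_j\|y_j-z_j\|^2\le\omega^2/8$. If $\{x^k\}$ converged in norm, so would $\{y_j\}$. This would give $\omega\le2\omega/\sqrt8$, which is false. ∎

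## 3. Main result

Fix a string average $P_1$ for the sets $C_i$ and a string average $P_2=\sum_h\eta_hT_h$ for the sets $Q_j$. Put

$$g(x)=A^*(E-P_2)Ax,\qquad \tilde q(x)=\tfrac12\sum_h\eta_h\|(E-T_h)Ax\|^2.$$

**Algorithmic scheme.** Choose $x^1\in H_1$ and compute

$$x^{k+1}=P_1\big(x^k-\gamma_kg(x^k)\big), \tag{3.1}$$

using one of the rules

$$\text{(C)}\ \ \gamma_k=\gamma,\qquad \text{(A)}\ \ \gamma_k=\frac{\rho_k\tilde q(x^k)}{\|g(x^k)\|^2},\qquad \text{(S)}\ \ \gamma_k=\frac{\rho_k\tilde q(x^k)}{(\|g(x^k)\|+\varepsilon_k)^2}.$$

The value of $\gamma_k$ is irrelevant when $g(x^k)=0$. The parameters are always assumed to satisfy

$$0<\gamma<\|A\|^{-2},\qquad 0<\inf\rho_k\le\sup\rho_k<2,\qquad 0<\inf\varepsilon_k\le\sup\varepsilon_k<\infty.$$

The adaptive rule (A) and the safeguarded rule (S) are those of Algorithmic scheme 1 in [1], with $\tilde q$ in both numerators. Since $\|g\|^2\le2\|A\|^2\tilde q$, all three rules satisfy

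$$\gamma_k\|g(x^k)\|^2\le2\tilde q(x^k). \tag{3.2}$$

We need two lemmas. The first shows that the step-size determines which power of $r_Q$ is balanced against $r_C$.

**Lemma 3.1.** *Let $\theta\ge1/2$. Suppose that (3.2) holds and that $\gamma_k\asymp r_Q(x^k)^{2\theta-2}$ whenever $r_Q(x^k)>0$. Then (3.1) is governed by any continuous convex function $r\asymp r_C+r_Q^\theta$.*

*Proof.* Write $x=x^k$ and $u=x-\gamma_kg(x)$. Let $\Delta_1=\Delta(u)$ and $\Delta_2=\Delta(Ax)$ be the quantities of Lemma 2.1 for $P_1$ and $P_2$, respectively. Then $\Delta_1\asymp r_C(u)$ and $\Delta_2\asymp r_Q(x)$. Expanding (2.1) at the points $Ax$ and $Az$ gives

$$2\langle g(x),x-z\rangle\ge2\tilde q(x)+\Delta_2\big(\Delta_2-2\sqrt L\,r_Q(z)\big).$$

Combining this with (3.2), and with (2.1) for $P_1$, we get

$$\|x^{k+1}-z\|^2\le\|x-z\|^2-\gamma_k\Delta_2\big(\Delta_2-2\sqrt L\,r_Q(z)\big)-\Delta_1\big(\Delta_1-2\sqrt L\,r_C(z)\big). \tag{3.3}$$

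Taking $z=0$ shows that $\|x^k\|\le\|x^1\|$.

If $\Delta_2\ge4\sqrt L\,r_Q(z)$, the first subtracted term in (3.3) is at least $\gamma_k\Delta_2^2/2\asymp\Delta_2^{2\theta}$. Otherwise both $\Delta_2^{2\theta}$ and $\gamma_k\Delta_2r_Q(z)$ are $O(r_Q(z)^{2\theta})$, because $2\theta-1\ge0$. The second subtracted term is at least $\Delta_1^2/2-2Lr_C(z)^2$. Hence there are $\delta',K>0$ with

$$\|x^{k+1}-z\|^2\le\|x-z\|^2-\delta'(\Delta_1^2+\Delta_2^{2\theta})+Kr(z)^2.$$

Finally, $\|u-x\|^2\le2\gamma_k\tilde q(x)\le L\gamma_k\Delta_2^2=O(\Delta_2^{2\theta})$ and $r_C(x)\le r_C(u)+\|u-x\|$. Thus $r(x)=O(\Delta_1+\Delta_2^\theta)$, and (2.2) follows. ∎

The second lemma is the main construction. It uses Hundal's path of quarter turns [12], which carries a unit vector through infinitely many orthogonal directions. We add a competing constraint that shortens the vector only if it takes effect during a prescribed pause in this motion. The exponent decides the timing.

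**Lemma 3.2.** *Let $G$ be a bounded self-adjoint operator on a Hilbert space $H$, with a sequence of positive eigenvalues tending to $0$. Let $\Lambda\subset[1,5]$ be a $G_\delta$ set. There is a nonzero compact operator $W:H\to\ell^2$ with the following property. If $\varphi(x)=\|(Wx)^+\|$ and $t\in[1,5]$, then the scale*

$$S_j=\{x\in B:\ \|Gx\|\le2^{-tj},\ \varphi(x)\le2^{-j}\} \tag{3.4}$$

*is tame if and only if $t\in\Lambda$.*

*Proof.* **Step 1: intervals.** Write $\Lambda=[1,5]\cap\bigcap_kU_k$, with nonempty open sets $(1/2,6)\supset U_1\supset U_2\supset\cdots$. In each component of each $U_k$, take a strictly increasing sequence $(\xi_i)_{i\in\mathbb Z}$ tending to the two endpoints. List all the resulting pairs $[\xi_i,\xi_{i+1}]\subset(\xi_{i-1},\xi_{i+2})$, with multiplicity, as $I_n\subset I_n'$, $n\ge1$.

Each $t\in\Lambda$ lies in infinitely many $I_n$. Each $t\in[1,5]\setminus\Lambda$ lies in only finitely many $I_n'$.

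**Step 2: vectors and levels.** We choose unit eigenvectors $c_n,a_n,b_n$ and integers $p_n<p_n'$ recursively, starting from $p_0'=0$.

Write $I_n=[t_1,t_2]$ and $I_n'=(t_0,t_3)$. Choose $c_n$ with an eigenvalue $2^{-m_n}$ that is at most $2^{-n}$ times each eigenvalue used before. Take $m_n$ so large that there are integers

$$p_n\in\Big[\frac{m_n}{t_3}+2^n,\ \frac{m_n}{t_2}-2^{n+1}\Big],\qquad p_n'\in\Big[\frac{m_n}{t_1}+2^n,\ \frac{m_n}{t_0}-2^n\Big]$$

with $p_n\ge p_{n-1}'+2^{n+1}$. Then choose $a_n,b_n$ with distinct positive eigenvalues smaller than both $2^{-m_n}$ and $2^{-5(p_n'+2^n)}$. The eigenvalues are all distinct, so these vectors are orthonormal.

By construction,

$$p_n+2^{n+1}\le m_n/t\le p_n'-2^n\qquad(t\in I_n). \tag{3.5}$$

If $t\notin I_n'$, then either $m_n/t\le p_n-2^n$ or $m_n/t\ge p_n'+2^n$. We call $n$ *early* in the first case and *late* in the second.

**Step 3: the operator.** Put $e_n=(b_n+c_n)/\sqrt2$ and $f_n=(b_n-c_n)/\sqrt2$. Define unit vectors $v_j$, starting from $v_1=a_1$, as follows.

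- For $p_n\le j\le p_n+2^n$, the vector $v_j$ makes a quarter turn from $a_n$ to $e_n$ in equal steps.
- For $p_n'\le j\le p_n'+2^n$, it makes a quarter turn from $e_n$ to $a_{n+1}$ in equal steps.
- Between turns it is constant.

These two turns form *block* $n$. Each is preceded by a pause of at least $2^n$ steps. Put $u_j=v_j-v_{j+1}$, so that $\|u_j\|\le2^{1-n}$ for each turning step $j$ of block $n$.

The coordinates of $Wx$ are the inner products of $x$ with the following *rows*:

$$4^n2^{-j}u_j\quad(j\text{ a turning step of block }n),\qquad \pm2^{-p_n-2^n}a_n\quad(n\ge1).$$

We count the last two rows with the first turn of block $n$. The rows of a turn of block $n$ starting at $p$ have total norm at most $(2^{n+2}+1)2^{-p}\le4\cdot2^{2^n-p}$. The integers $p-2^n$ increase strictly from turn to turn. Hence the row norms are summable, and $W$ is compact.

All rows preceding the second turn of block $n$ lie in $F_n=\operatorname{span}\{a_i,b_i,c_i:i\le n\}$. Consequently,

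$$\varphi(x)\le8\cdot2^{2^n-p_n'}\|x\|\qquad(x\perp F_n). \tag{3.6}$$

We also have $Wf_n=0$ and, for a turning step $j$ of block $n$,

$$\langle x,u_j\rangle\le4^{-n}\quad\text{if }\varphi(x)\le2^{-j}. \tag{3.7}$$

We claim that

$$\varphi(v_i)\le17\cdot2^{-i}. \tag{3.8}$$

Let $j$ be a turning step of block $n$. If $i>j$, then $\langle u_j,v_i\rangle\le0$. Within the same turn this holds because the cosine decreases. After that turn, $v_i$ is orthogonal to its initial vector and has a nonnegative component along its final vector, while $u_j$ has a negative one.

If $i\le j$, then $\|v_i-v_{j+1}\|\le2^{1-n}(j+1-i)$. This is trivial when $j+1-i\ge2^n$, and otherwise no step of an earlier turn intervenes. Thus

$$\langle u_j,v_i\rangle\le\langle u_j,v_i-v_{j+1}\rangle\le4^{1-n}(j+1-i).$$

So the rows of the first kind contribute at most $\sum_{j\ge i}4(j+1-i)2^{-j}=16\cdot2^{-i}$ to $\varphi(v_i)$. The others contribute at most $2^{-i}$, since $v_i\perp a_n$ for $i\ge p_n+2^n$. This proves (3.8).

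**Step 4: if $t\notin\Lambda$, the scale is not tame.** Every $n\ge n_0$ is early or late, for some $n_0$. Put $z_j=0$ for $j<p_{n_0}$. For larger $j$ put $z_j=v_j$, except in early blocks, which we modify.

For $p_n\le j\le p_n'+2^n$, the vector $v_j$ has the form $v(\alpha)=\cos\alpha\,a+\sin\alpha\,e_n$, with $a\in\{a_n,a_{n+1}\}$ and $0\le\alpha\le\pi/2$. If $n$ is early, let $z_j$ be the corresponding value of

$$\hat v(\alpha)=\frac{v(\alpha)+\sin\alpha\,f_n}{\sqrt{1+\sin^2\alpha}}=\frac{\cos\alpha\,a+\sqrt2\sin\alpha\,b_n}{\sqrt{1+\sin^2\alpha}}.$$

This is a unit vector, and $\hat v(0)=v(0)$.

Since $Wf_n=0$, (3.8) gives $\varphi(z_j)\le17\cdot2^{-j}$. Let $n$ be least with $j\le p_n'+2^n$. Then $z_j$ is a combination of $a_n,b_n,a_{n+1}$ and, only if $n$ is late, $c_n$. The eigenvalues involved are at most $2^{-t(p_n'+2^n)}\le2^{-tj}$. Hence $z_j\in17S_j$.

For a turning step of a late block, (3.7) gives $\sigma_j(z_j-z_{j+1})\le4^{-n}$. For an early block, let $\Pi$ be the orthogonal projection onto $c_n^\perp$. Differentiation gives

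$$\hat v'(\alpha)=2(1+\sin^2\alpha)^{-3/2}\,\Pi v'(\alpha).$$

By Taylor's formula, $z_j-z_{j+1}=\mu_j\Pi u_j+O(4^{-n})$, with $0<\mu_j\le2$ and an absolute implied constant. For $x\in S_j$ we have $|\langle x,c_n\rangle|\le2^{m_n-tj}\le2^{-n}$, because $n$ is early and $j\ge p_n$. With (3.7), this gives $\langle x,\Pi u_j\rangle\le3\cdot4^{-n}$. So $\sigma_j(z_j-z_{j+1})=O(4^{-n})$ here too.

Block $n$ has $2^{n+1}$ turning steps, so $\{z_j/17\}$ is a chain. It visits $a_n/17$ for all large $n$, and therefore diverges.

**Step 5: if $t\in\Lambda$, the scale is tame.** Let $\{z_j\}$ be any chain. Let $n\to\infty$ through the indices with $t\in I_n$, and put $j_n=\lceil m_n/t\rceil$. By (3.5), $p_n+2^{n+1}\le j_n\le p_n'-2^n$. We show that the projection of $z_{j_n}$ onto $F_n$ tends to zero.

- Its projection onto $F_{n-1}$ has norm at most $2^{-n}$. This follows from $\|Gz_{j_n}\|\le2^{-m_n}$ and the choice of $m_n$.
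- The rows of the second kind give $|\langle z_{j_n},a_n\rangle|\le2^{p_n+2^n-j_n}\le2^{-2^n}$.
- For fixed $l$ we have $|\langle z_{j_n+l},c_n\rangle|\le2^{m_n-t(j_n+l)}\le2^{-l}$. By Lemma 2.2(i), $z_{j_n+l}-z_{j_n}\to0$. As $l$ is arbitrary, $\langle z_{j_n},c_n\rangle\to0$.
- Since $Wf_n=0$ and $\|Gf_n\|\le2^{-m_n}\le32\cdot2^{-tj_n}$, both $f_n$ and $-f_n$ lie in $32S_{j_n}$. Lemma 2.2(ii) gives $|\langle f_n,z_J-z_{j_n}\rangle|\le32\tau_J$ for $J\le j_n$. Since $f_n\rightharpoonup0$ and $\tau_J\to0$, we get $\langle z_{j_n},f_n\rangle\to0$.

As $b_n=c_n+\sqrt2f_n$, these estimates cover all of $F_n$.

Let $w_n$ be the projection of $z_{j_n}$ onto $F_n^\perp$, so that $z_{j_n}-w_n\to0$. The subspace $F_n$ reduces $G$, so $\|Gw_n\|\le2^{-tj_n}$. By (3.6), $\varphi(-w_n)\le8\cdot2^{-j_n}$. Thus $-w_n\in8S_{j_n}$, and the chain converges by Lemma 2.2(iii). ∎

We can now answer the question. Take

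$$H_1=\ell^2\times\ell^2\times\mathbb R,\qquad H_2=\mathbb R^2,\qquad A(x,y,w)=(w,0).$$

Let $Q_1$ be the closed unit disc centred at $(0,1)$, and let $Q_2=\mathbb R\times\{0\}$. Table 1 attaches a number $t$ to each version of (3.1).

**Table 1.** The exponent $t$.

| $P_2$ | (C) | (A) | (S) |
|---|---|---|---|
| $\eta P_{Q_1}+(1-\eta)P_{Q_2}$, $0<\eta<1$ | 2 | 1 | 4 |
| $P_{Q_1}P_{Q_2}$ | 2 | 1 | 4 |
| $P_{Q_2}P_{Q_1}$ | 2 | 2 | 5 |

**Theorem 3.1.** *Let $H_1,H_2,A,Q_1,Q_2$ be as above, and let $\Lambda\subset\{1,2,4,5\}$. There are a closed convex cone $C_1$ and a closed subspace $C_2$ of $H_1$ such that the following holds for each version in Table 1, every $P_1$ and all admissible parameters.*

*If $t\in\Lambda$, then (3.1) converges in norm to a solution of (1.1) from every starting point. If $t\notin\Lambda$, it converges weakly but not in norm from every point of some open ball.*

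*Proof.* Apply Lemma 3.2 to $\Lambda$ and to $G=\operatorname{diag}(1/n)$ on $\ell^2$. Put

$$C_1=\{(x,y,w):y=0,\ \varphi(x)\le w\},\qquad C_2=\{(x,y,w):y=Gx\}.$$

The function $\varphi$ is sublinear and Lipschitz. So $C_1$ is a closed convex cone, and

$$r_C\asymp\|y\|+\|Gx\|+(\varphi(x)-w)^+.$$

For $\xi=(w,0)$ and $\nu=\sqrt{1+w^2}$ we have $P_{Q_2}\xi=\xi$ and

$$\xi-P_{Q_1}\xi=(1-1/\nu)(w,-1),\qquad \xi-P_{Q_2}P_{Q_1}\xi=(1-1/\nu)(w,0).$$

Hence $r_Q\asymp w^2$, and $\|g\|\asymp|w|^3$ in every row of Table 1. In the first two rows $\tilde q\asymp w^4$, and in the third $\tilde q\asymp w^6$.

The rules (C), (A) and (S) give $\gamma_k\asymp1$, $\gamma_k\asymp\tilde q/\|g\|^2$ and $\gamma_k\asymp\tilde q$, respectively. In all nine cases this means $\gamma_k\asymp|w|^{2t-4}\asymp r_Q^{t-2}$. By Lemma 3.1 with $\theta=t/2$, the scheme is governed by the convex function

$$r(x,y,w)=\max\{\|y\|,\ \|Gx\|,\ \varphi(x)-w,\ |w|^t\}.$$

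Let $\{S_j'\}$ be its scale for $\lambda=2^{-t}$, and let $\{S_j\}$ be the scale (3.4). If $(x,y,w)\in S_j'$, then $x\in2S_j$ and $\|(y,w)\|\le2\cdot2^{-j}$. Conversely, if $x\in S_j$, then $(x,0,\varphi(x))\in2S_j'$, and this point is within $2^{-j}$ of $(x,0,0)$.

So Lemma 2.2(iv) applies to $S_j'$ and $S_j\times\{0\}\times\{0\}$. It shows that $\{S_j'\}$ is tame exactly when $t\in\Lambda$. Lemma 2.3 finishes the proof. ∎

**Remark 1.** The first row of Table 1 has three different entries, so all eight patterns occur among (C), (A) and (S). The last two rows show that, under either self-adaptive rule, the outcome can depend on the order of a string of length two.

We next interpolate between (C) and (S). Return to the general problem (1.1), and let $P_2=\sum_j\eta_jP_{Q_j}$ be simultaneous. For $s\in[0,1]$, use

$$\gamma_k=\gamma^{1-s}\left(\frac{\rho_k\tilde q(x^k)}{(\|g(x^k)\|+\varepsilon_k)^2}\right)^{s}. \tag{3.9}$$

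Let $\Sigma$ be the set of those $s$ for which (3.1) with (3.9) converges in norm from every starting point.

**Theorem 3.2.** *Let $H_1$ be separable and let $P_2$ be simultaneous. Then $\Sigma$ depends only on the data of (1.1), and the following hold.*

*(i) $\Sigma$ is a $G_\delta$ set.*

*(ii) If $\{C_i\}$ is boundedly linearly regular, then $\Sigma=\emptyset$ or $\Sigma=[0,1]$.*

*(iii) Let $C_1,\dots,C_N$ be any closed subspaces for which $\sum_iC_i^\perp$ is not closed. Then every $G_\delta$ subset of $[0,1]$ equals $\Sigma$ for some compact operator $A:H_1\to\ell^2$, with $M=1$ and $Q_1=\{y\in\ell^2:y\le0\}$.*

*Proof.* The step-size (3.9) is a geometric mean of two step-sizes satisfying (3.2), so it satisfies (3.2). Since $\tilde q\asymp r_Q^2$, we have $\gamma_k\asymp r_Q(x^k)^{2s}$. Put $t=1+s$. By Lemma 3.1, the scheme is governed by $\max\{r_C,r_Q^t\}$. By Lemma 2.3, $s\in\Sigma$ if and only if the scale

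$$S_j=\{z\in B:\ r_C(z)\le2^{-tj},\ r_Q(z)\le2^{-j}\}$$

is tame. This condition involves only $s$ and the data.

(i) The map $(s,x^k)\mapsto\gamma_kg(x^k)$ is continuous. This is clear where $\tilde q>0$. Where $\tilde q=0$, it holds because $g=0$ and $\gamma_k$ is locally bounded. So each iterate $x^k(s,x^1)$ is continuous in $s$.

By (3.3), the iterates are Fejér monotone with respect to $\Gamma$, and their weak limit lies in $\Gamma$. Hence they converge in norm exactly when $\inf_k\operatorname{dist}(x^k,\Gamma)=0$. By Lemma 2.3, it suffices to test starting points in a countable dense set $X$. Therefore

$$\Sigma=\bigcap_{x^1\in X}\ \bigcap_{m\ge1}\ \bigcup_{k\ge1}\{s:\operatorname{dist}(x^k(s,x^1),\Gamma)<1/m\},$$

which is a $G_\delta$ set.

(ii) The scale $S_j'=\{z\in B\cap C:r_Q(z)\le2^{-j}\}$ does not depend on $s$, and $S_j'\subset S_j$. Choose $\beta$ with $\operatorname{dist}(\cdot,C)\le\beta r_C$ on $B$. For $z\in S_j$, the point $z'=P_Cz$ satisfies

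$$\|z'\|\le1,\qquad\|z-z'\|\le\beta2^{-j},\qquad r_Q(z')\le(1+\beta\|A\|)2^{-j}.$$

Thus $z'\in(1+\beta\|A\|)S_j'$. By Lemma 2.2(iv), $s\in\Sigma$ if and only if $\{S_j'\}$ is tame.

(iii) The operator $T=\sum_i(E-P_{C_i})$ is nonnegative and has kernel $C$, and $\langle Tx,x\rangle\asymp r_C(x)^2$. Its positive spectrum accumulates at $0$, since otherwise $\{C_i\}$ would be boundedly linearly regular.

Define $h(0)=0$ and $h=2^{-l}$ on $(4^{-l-1},4^{-l}]$ for $l\in\mathbb Z$, and put $G=h(T)$. By the spectral theorem, $\|Gx\|\asymp r_C(x)$, and $G$ has positive eigenvalues tending to $0$.

Given a $G_\delta$ set $\Sigma_0\subset[0,1]$, apply Lemma 3.2 with $\Lambda=1+\Sigma_0$ and take $A=W$. Then $r_Q=\varphi$, so the scheme is also governed by $\max\{\|Gx\|,\varphi(x)^t\}$. For $\lambda=2^{-t}$, the scale of this function is (3.4). Lemma 2.3 gives $\Sigma=\Sigma_0$. ∎

**Remark 2.** In the examples of part (iii), an equivalent inner product on $H_1$ makes $\Sigma$ empty. In each plane $\operatorname{span}\{b_n,c_n\}$, declare $\sqrt2b_n$ and $f_n$ to be orthonormal. Keep these planes orthogonal to each other and to their common complement, and change nothing on that complement. This alters $r_C$ only by bounded factors.

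Obtain $z_j$ from $v_j$ by replacing each $e_n$ with $\sqrt2b_n=e_n+f_n$. Then $\varphi(z_j)=\varphi(v_j)$ and $\|Gz_j\|\le\sqrt2\cdot2^{-5j}$. The new inner product of $x$ with $z_j-z_{j+1}$ equals $\langle x,u_j\rangle$. By (3.7) and (3.8), a multiple of $\{z_j\}$ is a divergent chain for every $s$.

## 4. Examples

In finite dimension all versions converge in norm, so we give exact examples in place of numerical ones.

For the first example, apply Theorem 3.1 with the sets $\Lambda$ of Table 2. "Yes" means norm convergence from every starting point. "No" means failure on an open ball.

**Table 2.** Norm convergence on three problems. The entries under (C) hold for both orders.

| $\Lambda$ | (C) | (A), $P_{Q_1}P_{Q_2}$ | (A), $P_{Q_2}P_{Q_1}$ | (S), $P_{Q_1}P_{Q_2}$ | (S), $P_{Q_2}P_{Q_1}$ |
|---|---|---|---|---|---|
| $\{1,4\}$ | no | yes | no | yes | no |
| $\{2,5\}$ | yes | no | yes | no | yes |
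| $\{1,2\}$ | yes | yes | yes | no | no |

On the last problem, inserting the safeguard destroys norm convergence, however small a constant $\varepsilon_k=\varepsilon>0$ is used.

For the second example, take $H_1=\ell^2\times\ell^2$, $C_1=\{(x,y):y=0\}$ and $C_2=\{(x,y):y_n=x_n/n\text{ for all }n\}$. Here $C=\{0\}$, while $r_C$ takes arbitrarily small values on unit vectors. So Theorem 3.2(iii) applies.

It yields a system of linear inequalities $Az\le0$ for which (3.1) with (3.9) converges in norm from every starting point exactly when $s$ is irrational. By Theorem 3.2(i) and Baire's theorem, no system has this property with "rational" in place of "irrational".

## 5. Conclusion

In infinite dimension, the constant, adaptive and safeguarded step-sizes are independent as regards norm convergence of the string-averaged scheme. For subspace constraints in a separable domain and simultaneous projections in the image space, the constant and safeguarded rules agree for all remaining data exactly when $\sum_iC_i^\perp$ is closed. We have not characterized the general convex families $\{C_i\}$ with this property, and we have not treated the half-space relaxation of [1].
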